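# Wake-Up Time at Most 8.5 for the Freeze-Tag Problem in $(\mathbb R^3,\ell_2)$ and $(\mathbb R^3,\ell_1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Freeze-Tag Problem (FTP), one active robot has to wake a finite set of asleep robots, and every robot that is woken joins the task at unit speed. The wake-up ratio is the worst-case time required when all asleep robots lie within distance 1 of the active one. We prove that this ratio is at most 8.5 in both $(\mathbb R^3,\ell_2)$ and $(\mathbb R^3,\ell_1)$. The previous bounds, due to Alipour, Ahadi and Baghestani, were 12.76 and 12. Our bounds hold for any number of robots in any positions, and the proofs need no computer search. We also give lower bounds of 4.64 for $\ell_2$ and $17/3$ for $\ell_1$.

## 1 Introduction

The Freeze-Tag Problem of Arkin et al. [3] asks how fast one active robot can wake a swarm. An asleep robot stays in place until an active robot reaches it. From then on both can move at unit speed and wake others. The time of the last activation is the *makespan*.

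A schedule is described by a *wake-up tree*. Its root is the initial robot and has one child, and every other node has at most two children. The makespan is the length of the longest path from the root.

We study FTP in $(\mathbb R^d,\ell_p)$, with the active robot at the origin $O$ and $n$ asleep robots in the unit ball $\mathcal D$. The *wake-up ratio* $\gamma_{d,p}$ is the supremum of the optimal makespan over all $n$ and all positions. By scaling, an instance whose farthest robot is at distance $r$ has optimal makespan between $r$ and $\gamma_{d,p}\,r$.

### 1.1 Related Work

FTP is NP-hard in $(\mathbb R^3,\ell_2)$ [7] and in $(\mathbb R^3,\ell_1)$ [8].

In the plane, Yazdi et al. [9] proved $\gamma_{2,2}\le 10.07$. Bonichon, Casteigts, Gavoille and Hanusse [5] showed that $\gamma_{2,1}=5$ and $\gamma_{2,2}\ge 1+2\sqrt2$, and conjectured that the latter is tight. The Euclidean upper bound was reduced to 4.63 in [6], and to 4.31 by Alipour, Ahadi and Baghestani [1].

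In three dimensions, Alipour et al. [2] obtained $\gamma_{3,1}\le 13$ and $\gamma_{3,2}\le 13\sqrt3$. These bounds were lowered to 12 and 12.76 in [1]. That algorithm sweeps the more populated half of the ball by increasing height, halving a horizontal cell at each activation as in [9]. It then wakes the other half in one step.

### 1.2 Our Contribution

We improve both three-dimensional bounds of [1]; see Table 1. We do not improve the planar bound of [1], and we do not determine the exact values of $\gamma_{3,2}$ and $\gamma_{3,1}$.

| (Dim, Norm) | Previous upper bound | New upper bound | Lower bound |
|---|---|---|---|
| $(\mathbb R^3,\ell_2)$ | 12.76 [1] | 8.5 (Thm. 1) | 4.64 (Thm. 10) |
| $(\mathbb R^3,\ell_1)$ | 12 [1] | 8.5 (Thm. 9) | $17/3$ (Thm. 10) |

*Table 1: Bounds on the wake-up ratio.*

We take the sweep by height from [1]. The idea of first recruiting robots in a dense region comes from [4, 5]. The gain has three sources.

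1. We cut each horizontal cell unevenly, according to the position of the active robots. This is a two-dimensional counterpart of the golden-ratio splitting of cones in [5].
2. We choose the sweep direction after recruiting, so that four robots can enter the four quadrants of the ball with little loss.
3. In $\ell_2$, the instances with too few robots for cheap recruiting are handled by a separate algorithm.

Section 2 treats $\ell_2$ and Section 3 treats $\ell_1$. The cutting lemma is proved in Appendix A and the lower bounds in Appendix B.

## 2 FTP in $(\mathbb R^3,\ell_2)$

**Theorem 1.** $\gamma_{3,2}\le 8.5$.

We first fix notation that serves for both norms. The *direction* of a robot $q$ is $\hat q=q/\|q\|$; if $q=O$, it is an arbitrary unit vector. The *spread* of a group of robots is the largest distance between two of their directions.

We write a point $(x,y,z)$ as $(w,z)$, and call $w$ its *base* and $z$ its *height*.

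- For $\ell_2$, we set $w=(x,y)$ and let $|w|$ be the Euclidean norm.
- For $\ell_1$, we set $w=(x+y,x-y)$ and let $|w|$ be the maximum norm, so that $|w|=|x|+|y|$.

In both cases $\|(w,z)\|\le |w|+|z|$. A *quadrant* is the part of $\mathcal D$ whose base lies in one of the four closed quadrants of the $w$-plane. A robot on the boundary between regions is assigned to just one of them.

For an axis-parallel rectangle $R$ in the $w$-plane with sides $a,b>0$, define
$$V(R)=V(a,b)=A\max\{a,b\}+B\min\{a,b\},$$
where $(A,B)=(1.88,\,2.56)$ for $\ell_2$ and $(A,B)=(5/3,\,2)$ for $\ell_1$.

In a *doubling step*, each active robot wakes a different asleep robot, as long as any remain. This takes at most 2 time units, the diameter of $\mathcal D$.

### 2.1 Algorithms

Lemmas 2, 3 and 4 hold for both norms.

To *recruit* a group of $k$ asleep robots, number them so that $\|q_1\|\le\dots\le\|q_k\|$. An active robot moves from $O$ to $q_1$. The two robots at $q_i$ then move to $q_{2i}$ and $q_{2i+1}$. A robot whose target does not exist is *released* at $q_i$. Altogether $k+1$ robots are released.

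**Lemma 2.** *Suppose that a robot leaves $O$ at time $t$ to recruit a group of spread at most $\Delta$. Then, by time*
$$t+1+\lfloor\log_2 i\rfloor\,\Delta,$$
*the robot $q_i$ is active and any robot released there can be at $\hat q_i$. For $i\in\{2,3\}$, this already holds at time $t+1+\|\hat q_1-\hat q_i\|$.*

*Proof.* If $\|q\|\le\|q'\|\le1$, then $q'-q=(\|q'\|-\|q\|)\hat q'+\|q\|(\hat q'-\hat q)$. Hence
$$\|q'-q\|\le \|q'\|-\|q\|+\|\hat q'-\hat q\|.$$
Sum this along the path from $q_1$ to $q_i$, which has $\lfloor\log_2 i\rfloor$ edges. Then add $\|q_1\|$ for the first move and $1-\|q_i\|$ for the last. ∎

The next lemma says that the decrease of $V$ pays for a horizontal move. Its proof is in Appendix A.

**Lemma 3.** *For every axis-parallel rectangle $R$ and every $w\in R$, one can cut $R$ into two rectangles $R_1,R_2$ such that*
$$|w-w'|+V(R_i)\le V(R)\qquad\text{for } i=1,2 \text{ and all } w'\in R_i .$$

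**Lemma 4.** *Let $w\in R$ and $z\le H$. Two active robots at $(w,z)$ can wake any finite set of robots in $R\times[z,H]$ within time $V(R)+H-z$.*

*Proof.* We use induction on the number of asleep robots. Cut $R$ by Lemma 3 and give one part to each active robot. If no asleep robot has its base in $R_i$, the robot in charge of $R_i$ stops. Otherwise it moves to a lowest such robot $(w',z')$, and we apply the induction hypothesis there. The time used is at most
$$|w-w'|+(z'-z)+V(R_i)+(H-z')\le V(R)+H-z. \qquad ∎$$

For the rest of this section the norm is $\ell_2$. For $0<f\le 1/2$, put $\Delta(f)=4\sqrt{f(1-f)}$.

**Lemma 5.** *Let $k\ge2$ and $f=(k-1)/m\le1/2$. Among any $m$ or more asleep robots, there are $k$ whose directions lie in a spherical cap of angular radius $\arccos(1-2f)$. Their spread is at most $\Delta(f)$.*

*Proof.* A cap of angular radius $\beta$ covers the fraction $(1-\cos\beta)/2$ of the sphere. If this fraction exceeds $f$, a uniformly random cap contains more than $k-1$ of the directions on average, so some such cap contains at least $k$. By compactness, the same holds for a closed cap with $\cos\beta=1-2f$. Its diameter is $2\sin\beta=\Delta(f)$. ∎

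**Lemma 6.** *Two active robots at a point $(w,z)$ of a quadrant can wake all robots of that quadrant with height at least $z$ within time $5.25-z$.*

*Proof.* By symmetry, the quadrant is $\{x,y\ge0\}$ and $w=(w_1,w_2)$ has $w_2\le w_1$. Put $h=0.49$ and $g=\sqrt{1-h^2}<0.872$.

One active robot takes the asleep robots with $y\le h$. Their bases lie in $R_1=[0,1]\times[0,h]$ and their heights are at most 1. The other takes the rest, whose bases lie in $R_2=[0,g]\times[h,1]$ and whose heights are at most $g$. Each moves to a lowest robot $(w',z')$ of its part, if there is one, and then uses Lemma 4.

In the first part, $|w-w'|\le\sqrt{1+h^2}$. This is clear if $w\in R_1$. Otherwise $h<w_2\le w_1$ and $|w|\le1$, so all four corners of $R_1$ are within distance 1 of $w$. The time for this part is therefore at most
$$\sqrt{1+h^2}+(1.88+2.56\,h)+1-z<5.249-z .$$

In the second part, $|w-w'|\le\sqrt2$, the diameter of a quarter disk. The time is at most
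$$\sqrt2+\bigl(1.88\,g+2.56(1-h)\bigr)+g-z<5.232-z. \qquad ∎$$

#### Four-Quadrants Algorithm ($n\ge 64$)

Apply Lemma 5 with $k=3$ and $m=64$. It gives three robots whose directions lie in a cap of angular radius $\beta$, where $\cos\beta=15/16$. The initial robot recruits them. By Lemma 2, two robots are at $\hat q_2$ and two are at $\hat q_3$ by time
$$1+\Delta(1/32)=1+\sqrt{31}/8<1.696 .$$

The angle between $\hat q_2$ and $\hat q_3$ is some $2\alpha\le2\beta$. Rotate the coordinates so that
$$\hat q_2=(\sin\alpha,\,0,\,-\cos\alpha),\qquad \hat q_3=(-\sin\alpha,\,0,\,-\cos\alpha).$$
The two robots at $\hat q_2$ take the two quadrants with $x\ge0$, and those at $\hat q_3$ take the other two. Each moves to a lowest asleep robot $q=(x,y,z)$ of its quadrant, if there is one, and then uses Lemma 6.

By symmetry it suffices to consider $x\ge0$. Put $\kappa=\cos\alpha\in[15/16,1]$. Since $\langle \hat q_2,q\rangle\ge-\kappa z$, we have $\|\hat q_2-q\|^2\le2+2\kappa z$. By the inequality of arithmetic and geometric means,
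$$\|\hat q_2-q\|\le\frac{\|\hat q_2-q\|^2+\kappa^2}{2\kappa}\le\frac1\kappa+\frac\kappa2+z\le\frac{16}{15}+\frac{15}{32}+z<1.536+z .$$
The makespan is thus at most
$$1.696+(1.536+z)+(5.25-z)=8.482 .$$

#### Two-Rounds Algorithm ($32\le n\le 63$)

Let $k=\lfloor n/8\rfloor\in\{4,5,6,7\}$. By Lemma 5, choose a group $G_0$ of $k$ robots with spread at most
$$\Delta_1=\Delta\!\left(\frac{k-1}{8k}\right).$$
Then, as long as more than $(n+1)/2$ asleep robots are unchosen, apply Lemma 5 to the unchosen robots to choose a triple. Call these triples $G_1,G_2,\dots$.

There are at most $k+1$ triples, because $n\le8k+7$ implies $n-k-3(k+1)\le(n+1)/2$. Every triple is chosen from at least $4k+1$ robots. Moreover, $G_j$ is chosen from at least $7k-3(j-1)$ robots, which is at least $k+21$ when $j\le2(k-3)$. Hence the triples with $j\le 2(k-3)$ have spread at most
$$\Delta_2=\Delta(2/m_k),\qquad m_k=\max\{k+21,\,4k+1\}.$$
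All triples have spread at most $\Delta(2/17)<1.289$.

In the first round, the initial robot recruits $G_0$, and the $k+1$ released robots return to $O$. Exactly $2(k-3)$ of them are released at $q_4,\dots,q_k$; we call them *late*. By Lemma 2, the late robots reach $O$ by time $2+2\Delta_1$, and the others by time $2+\Delta_1$.

In the second round, each of these robots recruits at most one triple, starting as soon as it reaches $O$. The late robots take the triples with $j\le2(k-3)$, and the other robots take the rest.

At this point at least half of the $n+1$ robots are active, so one doubling step finishes the schedule. By Lemma 2, the makespan is at most
$$\max\{\,5+2\Delta_1+\Delta_2,\ \ 5+\Delta_1+1.289\,\}.$$
The table gives the values, rounded up. It shows that the first term is below 8.5 and the second is below 7.53.

| $k$ | $m_k$ | $\Delta_1$ | $\Delta_2$ | $5+2\Delta_1+\Delta_2$ |
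|---|---|---|---|---|
| 4 | 25 | 1.166 | 1.086 | 8.418 |
| 5 | 26 | 1.200 | 1.066 | 8.466 |
| 6 | 27 | 1.222 | 1.048 | 8.492 |
| 7 | 29 | 1.238 | 1.014 | 8.490 |

### 2.2 The Main Algorithm

We select an algorithm according to $n$.

- If $n\le15$, wake one robot and make three doubling steps. The makespan is at most 7.
- If $16\le n\le31$, recruit a triple of spread at most $\Delta(1/8)=\sqrt7/2$, given by Lemma 5. Three doubling steps then raise the number of active robots from 4 to as many as 32. The makespan is at most $7+\sqrt7/2<8.33$.
- If $32\le n\le63$, use the two-rounds algorithm.
- If $n\ge64$, use the four-quadrants algorithm.

In every case the makespan is at most 8.5. This proves Theorem 1. ∎

## 3 FTP in $(\mathbb R^3,\ell_1)$

We again recruit three robots and sweep four quadrants. Arbitrary rotations are no longer available, so the sweep must follow a coordinate axis. The first lemma chooses the triple and the axis together. By a *signed coordinate* we mean one of the six functions $\pm x,\pm y,\pm z$.

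If two unit vectors $a,e$ satisfy $\zeta(a),\zeta(e)\ge\theta\ge0$ for a signed coordinate $\zeta$, then
$$\|a-e\|\le|\zeta(a)-\zeta(e)|+(1-\zeta(a))+(1-\zeta(e))\le2-2\theta. \tag{1}$$

**Lemma 7.** *If $n\ge29$, there are three asleep robots with $\|q_1\|\le\|q_2\|\le\|q_3\|$ and a signed coordinate $\zeta$ such that, for $e\in\{\hat q_2,\hat q_3\}$,*
$$\zeta(e)\ge0\qquad\text{and}\qquad\|\hat q_1-e\|+\max\{0,\,1-2\zeta(e)\}\le1.12 .$$

*Proof.* We cover the unit sphere by 14 regions. Six are the caps $\{\zeta\ge0.47\}$. The other eight are triangles, one in each closed orthant, on which all three coordinates have absolute value at most $0.47$. Since $n\ge29$, some region contains the directions of three robots. Number these robots by norm and write $a=\hat q_1$.

If the region is a cap, use its signed coordinate. By (1), the sum in the statement is at most $1.06+0.06=1.12$.

If the region is a triangle, we may assume that it lies in the positive orthant. Write the coordinates of each of its points as $e_j=0.47-0.41\,s_j(e)$. Then $s_j(e)\ge0$ and $s_1(e)+s_2(e)+s_3(e)=1$. A vector with three coordinates summing to zero has $\ell_1$ norm equal to twice its maximum norm. So, if $\zeta$ is the $i$-th coordinate, the sum in the statement equals
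$$0.06+0.82\,\max_j\bigl(|s_j(a)-s_j(e)|+s_i(e)\bigr).$$
It suffices to find an $i$ for which this maximum is at most $5/4$ for both choices of $e$. The sum is then at most $1.085$.

Suppose first that $s_i(a)\ge3/4$ for some $i$, and take this $i$. The term $j=i$ equals $\max\{s_i(a),\,2s_i(e)-s_i(a)\}\le5/4$. A term $j\ne i$ is at most
$$\max\{s_j(a)+s_i(e),\ s_j(e)+s_i(e)\}. \tag{2}$$
This is at most $\max\{1/4+1,\,1\}=5/4$.

Suppose now that all $s_j(a)<3/4$. Each of $\hat q_2,\hat q_3$ has at most one index $j$ with $s_j>1/2$. Take an $i$ with $s_i\le1/2$ for both. Every term is at most (2), which is now at most $\max\{3/4+1/2,\,1\}=5/4$. ∎

The second lemma uses the fact that the ball is low far from its axis: a robot with base $w$ has height at most $1-|w|$.

**Lemma 8.** *Two active robots at a point $(w,z)$ of a quadrant can wake all robots of that quadrant with height at least $z$ within time $4.38-z$.*

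*Proof.* By symmetry, the bases lie in $[0,1]^2$. Whenever we cut a rectangle below, each of the two active robots moves to a lowest asleep robot of its part, or stops if there is none.

First cut the square into $[0.44,1]\times[0,1]$ and $[0,0.44]\times[0,1]$. In the first part, apply Lemma 4 after the move. In the second part, let $w'$ be the base of the robot just reached. Cut this part again at second coordinate $0.32$ if $w'_2\ge1/2$, and at $0.5$ otherwise. Apply Lemma 4 after the next move.

The table lists the final rectangles. For each it gives bounds on the horizontal moves made before Lemma 4 is applied, and a bound $H$ on the height. Each move is bounded by the maximum-norm diameter of a rectangle containing both of its ends. Values are rounded up.

| Case | Final rectangle | Horizontal moves | $V$ | $H$ | Sum |
|---|---|---|---|---|---|
| first part | $[0.44,1]\times[0,1]$ | $1$ | 2.787 | 0.56 | 4.347 |
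| $w'_2\ge1/2$ | $[0,0.44]\times[0,0.32]$ | $1+1$ | 1.374 | 1 | 4.374 |
| $w'_2\ge1/2$ | $[0,0.44]\times[0.32,1]$ | $1+0.68$ | 2.014 | 0.68 | 4.374 |
| $w'_2<1/2$ | $[0,0.44]\times[0,0.5]$ | $1+0.5$ | 1.714 | 1 | 4.214 |
| $w'_2<1/2$ | $[0,0.44]\times[0.5,1]$ | $1+1$ | 1.714 | 0.5 | 4.214 |

Heights never decrease along a path. Hence the time in each row is at most the last entry minus $z$. ∎

We now describe the algorithm. If $n\le15$, one activation and three doubling steps take at most 7 time units.

Suppose that $16\le n\le31$. Every direction has a signed coordinate that is at least $1/3$, and some three directions share such a coordinate. By (1), the spread of these three robots is at most $4/3$. Recruiting them and making three doubling steps takes at most $7+4/3<8.34$ time units.

Suppose that $n\ge32$. Recruit the triple of Lemma 7. By Lemma 2, for each $e\in\{\hat q_2,\hat q_3\}$, two robots reach $e$ by time $1+\|\hat q_1-e\|$. Permute and reflect the axes so that the signed coordinate of Lemma 7 is $-z$, and give one quadrant to each of the four robots. Each moves to a lowest asleep robot $q=(w,z)$ of its quadrant, if there is one, and then uses Lemma 8.

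The point $e$ has height $-\zeta(e)$, and its base has norm $1-\zeta(e)$. Therefore
$$\|e-q\|-z\le(1-\zeta(e))+(1-|z|)+|z+\zeta(e)|-z .$$
If $z\ge-\zeta(e)$, the right side equals $2-|z|\le2$. Otherwise it equals $2-2\zeta(e)-z\le3-2\zeta(e)$. In both cases,
$$\|e-q\|\le 2+\max\{0,\,1-2\zeta(e)\}+z .$$
By Lemmas 7 and 8, the quadrant is awake by time
$$1+\|\hat q_1-e\|+\|e-q\|+(4.38-z)\le1+1.12+2+4.38=8.5 .$$
We have proved the following.

**Theorem 9.** $\gamma_{3,1}\le8.5$.

## Appendix

### A: Proof of Lemma 3

By scaling and symmetry, let $R=[0,L]\times[0,1]$ with $L\ge1$, and let $w_1\le L/2$. We cut at first coordinate $c$, where $L/2\le c<L$. Then $w$ lies in the left part. Its distance to any point of the left part is at most $|(c,1)|$, and its distance to any point of the right part is at most $|(L,1)|$. So it suffices to choose $c$ such that
$$N=|(c,1)|+V(c,1)\qquad\text{and}\qquad F=|(L,1)|+V(L-c,1)$$
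are both at most $V(L,1)=AL+B$.

The table gives $c$ at three values of $L$ for each norm. Decimal values of $N$ and $F$ are rounded up.

| Norm of $\mathbb R^3$ | $L$ | $c$ | $N$ | $F$ | $AL+B$ |
|---|---|---|---|---|---|
| $\ell_2$ | 1 | 0.553 | 4.439 | 4.439 | 4.44 |
| $\ell_2$ | 1.76 | 1 | 5.855 | 5.850 | 5.8688 |
| $\ell_2$ | 2.5 | 1.5 | 7.183 | 7.133 | 7.26 |
| $\ell_1$ | 1 | $1/2$ | $11/3$ | $11/3$ | $11/3$ |
| $\ell_1$ | $7/4$ | 1 | $14/3$ | $59/12$ | $59/12$ |
| $\ell_1$ | $5/2$ | $3/2$ | 6 | $37/6$ | $37/6$ |

Between consecutive values of $L$, define $c$ by linear interpolation. This preserves $L/2\le c<L$. On each such interval, neither $c$ nor $L-c$ crosses 1, so $V(c,1)$ and $V(L-c,1)$ are affine in $L$. Thus $N$ and $F$ are convex in $L$, and the inequalities at the endpoints imply them on the whole interval.

For $L\ge2.5$, take $c=0.6L$. Then $c\ge1$ and $L-c\ge1$, so $N$ grows at rate at most $0.6(1+A)$ and $F$ at rate at most $1+0.4A$. Both rates are at most $A$, because $A\ge5/3$. The inequalities at $L=2.5$ therefore hold for all larger $L$. ∎

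### B: Lower Bounds

The following argument is the eight-robot analogue of the four-robot lower bound in [5].

**Theorem 10.** $\gamma_{3,2}\ge1+3\sqrt{8/(4+\sqrt2)}>4.64$ *and* $\gamma_{3,1}\ge17/3$.

*Proof.* Place eight asleep robots on the unit sphere. In a wake-up tree, at most $1+2+4=7$ of them lie within three edges of the root. So some path from the root begins with an edge of length 1 and continues with three edges through four distinct asleep robots.

For $\ell_2$, take the square antiprism
$$\bigl(\rho\cos(j\pi/4),\ \rho\sin(j\pi/4),\ (-1)^j\sqrt{1-\rho^2}\bigr),\qquad j=0,\dots,7,$$
with $\rho^2=4/(4+\sqrt2)$. The smallest squared distance within a square is $2\rho^2$. The smallest squared distance between the two squares is $(2-\sqrt2)\rho^2+4(1-\rho^2)=2\rho^2$. Hence the path has length at least $1+3\sqrt{2\rho^2}$.

For $\ell_1$, take the six vertices of the unit ball and the two points $\pm(1/3,1/3,1/3)$. Each of the last two points is at distance $4/3$ from the three vertices of its face, and all other distances equal 2. The pairs at distance $4/3$ form two disjoint stars, which contain no path with three edges. Hence the path has length at least $1+4/3+4/3+2=17/3$. ∎
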